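# The Regret of Policy Optimization in General-sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization places an online learner at each state of a Markov game and gives it that state's action values as losses. We ask how much regret this method must incur when all agents adopt it, and find that the exponent is $1-1/H$, where $H$ is the horizon. We give a deterministic algorithm with swap regret $\widetilde O(T^{1-1/H})$, even against history-dependent deviations. We prove matching unconditional lower bounds, already for external regret against Markov policies, in games with two actions and $O(\log T)$ players. They cover every stable deterministic update rule under any assignment of step sizes to players and states. They also cover heterogeneous randomized learners that trade path length for adaptivity as gradient descent does. With a single step size, every deterministic rule suffers linear regret. This includes the algorithm of Erez et al. (2023), whose analysis was found to contain an error. The key observation is that one layer of the game can be made to steer play into the next exactly when a learner there is making a mistake.

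## 1 Introduction

Markov games (Shapley, 1953) model agents that share a dynamic environment, and policy optimization is a standard way to learn in them. Each agent runs a separate online learner at every state, and neither models the other agents nor communicates with them.

Erez et al. (2023) studied the regret of this method in self-play. They observed that an agent's regret splits into per-state regrets with *unknown weights*, whose variation is controlled by the path length of the policies. They therefore sought a learner with two properties: a short path, and small regret under slowly varying weights. An error found by Gatmiry and Golowich invalidated their unconditional guarantee. The corrected bound is $\widetilde O(D_{\max}\sqrt T)$, where $D_{\max}$ depends on the execution and is not controlled in general. Yorulmaz et al. (2026) then obtained regret $O(T^{1-3/(3H+1)})$ by giving each layer of the game its own step size.

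These results do not say whether the difficulty lies in the analysis or in the method. A sharper argument might rescue the single step size, and a better learner might remove the horizon from the exponent. This leads us to ask:

> ***When all agents use policy optimization, how much regret do the unknown weights force on them?***

We show that the answer is $T^{1-1/H}$, for two classes of learners that include the algorithms above.

The lower bounds rest on the following idea. No learning dynamics can approach Nash equilibrium quickly in every game. Hence, in some stage game, a learner has a profitable deviation in a constant fraction of the episodes. Its unweighted regret may still be small, because the same deviation loses in the other episodes. However, if the preceding layer moves on the same time scale, we can make it open a gate to this state exactly when the deviation is profitable. A game can always match the two time scales by shrinking the later losses. To have regret $\mathfrak R$, each layer must therefore be slower than the next by a factor of order $T/\mathfrak R$. The first layer must still learn within $O(\mathfrak R)$ episodes, which gives $(T/\mathfrak R)^{H-1}\lesssim \mathfrak R$.

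To meet this bound, the last layer must run at a nearly constant step size and still have almost no error beyond the variation of its weights. We achieve this with a forgetful update and a high-order prediction of the next loss.

### 1.1 Summary of contributions

- We give a policy optimization algorithm with swap regret $\widetilde O(mA^2H^3\,T^{1-1/H})$ for $m$ players with $A$ actions each (Theorem 1). For $H=2$, this improves the $T^{4/7}$ external regret of Yorulmaz et al. (2026) to $\widetilde O(\sqrt T)$ swap regret.
- Every stable deterministic update rule has regret $\Omega(T^{1-1/H})$, whatever step sizes are assigned to players and states. With one common step size, the regret is $\Omega(T)$ (Theorem 2). Thus the unconditional guarantee originally claimed by Erez et al. is false for their algorithm (Corollary 1).
- The same exponent is forced when the learners are all different and randomized, provided they have the two properties sought by Erez et al. in the usual proportion (Theorem 3).

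The lower bounds concern policy optimization, and not every decentralized algorithm. The hard games have $\Theta(\log T)$ players. They rule out bounds with a smaller exponent and polynomial dependence on the numbers of players, states and actions. They do not describe a fixed game as $T\to\infty$.

### 1.2 Related work

**Learning in Markov games.** The closest work is that of Erez et al. (2023) and Yorulmaz et al. (2026). Our upper bound takes the weighted regret decomposition from the former. It takes layered step sizes and the extension to history-dependent deviations from the latter, whose bound depends only logarithmically on $A$. V-learning (Jin et al., 2021) and the algorithm of Cai et al. (2024) reach equilibria at rates whose exponents do not depend on $H$. Those rates concern a policy assembled after learning, and not the regret of the policies played.

**Hardness results.** Foster et al. (2023) proved that efficient no-regret self-play is computationally hard, and Yorulmaz et al. treat discounted games. Both use deviations that remember the history. We share with Foster et al. the idea that a deviator who can predict the current policy turns low regret into a Nash equilibrium. A similar link holds for dynamic regret (Anagnostides et al., 2023). In our constructions the deviator plays one fixed action, and the other learners do the predicting. Our source of hardness is the communication lower bound of Babichenko and Rubinstein (2017). Babichenko (2016) treats expected-payoff queries of finite precision, whereas we need exact ones.

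**No-regret learning in games.** Higher-order smoothness of self-play was introduced by Daskalakis et al. (2021) and developed by Liu et al. (2026), Abbadi et al. (2026) and Ha (2026). These results concern unweighted regret, so we give a self-contained analysis. Our update combines the internal regret reduction of Stoltz and Lugosi (2005) with the bonus of Exp3.P (Auer et al., 2002), which acts like fixed share (Herbster and Warmuth, 1998). We analyze it through the Markov chain tree theorem, following Anagnostides et al. (2022). The quadratically spaced interpolation nodes are adapted from Špalek (2008).

## 2 Preliminaries

### 2.1 Problem setup

**Markov games.** There are $m$ players, each with $A\ge2$ actions. The states are partitioned into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. At a state $s$, a joint action $\mathbf a$ gives player $i$ a loss $\ell^i(s,\mathbf a)\in[0,1]$. Play then moves to the next layer according to $P(\cdot\mid s,\mathbf a)$, and ends after layer $H$.

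**Interaction protocol.** In episode $t\in[T]$, each player picks a Markov policy $\pi^i_t$, and $\boldsymbol\pi_t$ denotes the product of these policies. Let $V^i_t(s)$ be player $i$'s expected loss from $s$ onward under $\boldsymbol\pi_t$. Let $Q^i_t(s,a)\in[0,H]$ be the same quantity when player $i$'s first action is $a$. After the episode, player $i$ observes $Q^i_t$ exactly.

**Learning objective.** A *deviation* $\phi$ of player $i$ works as follows. At each step the player draws a recommendation $a\sim\pi_t^i(\cdot\mid s)$ and plays $\phi(\omega,a)$. The history $\omega$ consists of the states so far, the past joint actions and the player's past recommendations. Let $V^{i,\phi}_t$ be the resulting expected loss. The swap regret is
$$\mathrm{Swap}\mathfrak R^i_T=\max_\phi\sum_{t=1}^T\big(V^i_t(s_1)-V^{i,\phi}_t\big).$$
The external regret $\mathfrak R^i_T$ restricts the maximum to deviations that depend only on the current state. We prove upper bounds for the first quantity and lower bounds for the second.

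### 2.2 Policy optimization

A *learner* maps a finite sequence of loss vectors to a distribution over actions. It may depend on a random seed, on $T,H,m,A$ and on the state space, but not on $\ell$ or $P$. A *policy optimization algorithm* assigns a learner $\mathcal L^{i,s}$ to each player and state, and plays
$$\pi^i_t(\cdot\mid s)=\mathcal L^{i,s}\big(Q^i_1(s,\cdot),\dots,Q^i_{t-1}(s,\cdot)\big).$$
The algorithm is *scaled* if there are a deterministic *base rule* $\mathcal B$ and step sizes $\eta_{i,s}\in(0,1]$ such that
$$\mathcal L^{i,s}(g_1,\dots,g_{t-1})=\mathcal B(\eta_{i,s}g_1,\dots,\eta_{i,s}g_{t-1}).$$
Mirror descent, follow-the-regularized-leader, their optimistic variants and their swap regret versions all have this form. A time-dependent factor common to all step sizes can be absorbed into $\mathcal B$.

The lower bounds use two-action learners, for which we quantify the two properties of Erez et al. Both conditions must hold for every value of the seed.

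- A learner has **speed** $v$ if, for every $\lambda\in(0,1]$ and all losses in $[0,\lambda]^2$, its iterates satisfy $\sum_{t<T}\|x_{t+1}-x_t\|_1\le v\lambda T$.
- A learner has **response time** $R\ge1$ if, for all losses $g_t\in[0,1]^2$, every interval $I\subseteq[T]$ and every action $b$,
$$\sum_{t\in I}\big(\langle x_t,g_t\rangle-g_t(b)\big)\le R+\varepsilon_1|I|.$$

Here $\varepsilon_1>0$ is an absolute constant fixed in Section 4. Projected gradient descent with a small step size $\eta$ has speed $O(\eta)$ and response time $O(1/\eta)$. If a base rule has speed $L$, its learner with step size $\eta$ has speed $L\eta$.

## 3 Algorithm and main results

Fix an integer $k\ge1$. Define lags $d_0=1$ and $d_j=2j^2$ for $1\le j<k$, and coefficients
$$c_j=\prod_{l\ne j}\frac{d_l}{d_l-d_j}.$$
Then $\sum_jc_jf_{t-d_j}$ is the polynomial extrapolation of $f_t$ from these lags. Lemma 7 shows that $\sum_j|c_j|\le9$ for every $k$. Let $\mathcal E$ be the set of ordered pairs of distinct actions. Operations on vectors are entrywise.

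> **Algorithm 1** (Base rule: forgetful swap updates with extrapolation)
>
> **Input:** order $k$, bonus $\beta>0$. **Initialization:** $y_1=0\in\mathbb R^{\mathcal E}$, and $r_t=0$ for $t\le0$.
>
> For $t=1,2,\dots$:
> 1. Set $\hat r_t=\sum_jc_jr_{t-d_j}$ and $z_t=y_t+\hat r_t$.
> 2. Play the stationary distribution $x_t$ of the continuous-time chain that jumps from $a$ to $b$ at rate $e^{z_t(a,b)}$.
> 3. Observe $g_t$, and set $r_t(a,b)=x_t(a)\big(g_t(a)-g_t(b)\big)$.
> 4. Set $p_t=\mathrm{softmax}(y_t)$, $u_t=\beta/p_t$ and $y_{t+1}=y_t+r_t+u_t$.

The main cost of a round is solving one linear system in $A$ unknowns.

**Theorem 1.** *Let $T\ge2$, $k=\lceil\log_2T\rceil$,*
$$\eta_h=\frac{T^{-(H-h)/H}}{6000\,mAH^2k^2},\qquad \beta=\frac{\eta_1}{2A^2T}.$$
*Suppose all players use Algorithm 1, with step size $\eta_h$ at the states of layer $h$. Then, for every player $i$,*
$$\mathrm{Swap}\mathfrak R^i_T=O\big(mA^2H^3\log^3(mAHT)\,T^{1-1/H}\big).$$

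The uniform mixture of $\boldsymbol\pi_1,\dots,\boldsymbol\pi_T$ is therefore an $\widetilde O(mA^2H^3T^{-1/H})$-approximate correlated equilibrium with respect to our deviations.

For the lower bounds, fix $T,H\ge2$. A *small game* has $m=\Theta(\log T)$ players, with the exact number specified in Section 4. Each player has actions $\{0,1\}$. The layers are $\{s_1\}$ and $\{s_h,\bot_h\}$ for $2\le h\le H$. Below, $c>0$ is an absolute constant.

**Theorem 2.** *Consider any scaled algorithm.*

*(a) If all step sizes are equal, then in some small game a player has $\mathfrak R^i_T\ge cT$.*

*(b) If the base rule has speed $L\ge1$, then for any step sizes, in some small game a player has $\mathfrak R^i_T\ge cL^{-1/H}\,T^{1-1/H}$.*

The algorithm of Erez et al., over either the full or the truncated simplex, is scaled and has one step size. Part (a) therefore gives the following.

**Corollary 1.** *The algorithm of Erez et al. (2023) has external regret $\Omega(T)$ in a game with horizon two, three states, two actions and $O(\log T)$ players. It satisfies no bound of the form $\mathrm{poly}(m,|\mathcal S|,A,H)\,T^\alpha$ with $\alpha<1$.*

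The proof of Theorem 2 uses the fact that identical learners with identical inputs behave identically. The next theorem shows that breaking this symmetry is not enough.

**Theorem 3.** *Consider any policy optimization algorithm, possibly randomized. Suppose the learners of layer $h$ have speed $v_h$ and, for $h<H$, response time $R_h$. Suppose also that $R_hv_h\le\kappa$ for $h<H$ and $v_H\le\kappa$, where $\kappa\ge1$. Then in some small game a player has*
$$\mathbb E\,\mathfrak R^i_T\ge \frac{c}{m\kappa}\,T^{1-1/H}.$$

The algorithm of Theorem 1 belongs to both classes, with $L=10$ and $\kappa=O(\log(HT))$ (Claim 1 in Appendix A). In each class, the bounds on small games thus match up to a factor $\mathrm{poly}(H,\log T)$.

### 3.1 Weighted regret and prediction error

The first lemma holds for arbitrary inputs, and is proved in Appendix A. Write $\Lambda=\log(1/\beta)$.

**Lemma 1.** *Suppose the inputs of Algorithm 1 lie in $[0,\delta]^A$, where $2A^2\beta\le\delta\le1/20$.*

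*(i) For all $t$, $\|u_t\|_\infty\le3\delta$ and $\|x_{t+1}-x_t\|_1\le22A\delta$.*

*(ii) For every $e\in\mathcal E$ and all weights $q_1,\dots,q_T\ge0$, with $q_0=0$,*
$$\sum_{t=1}^Tq_tr_t(e)\le\Lambda\sum_{t=1}^T(q_t-q_{t-1})^++\sum_{t=1}^Tq_t\big(2A^2\beta+2\delta\|r_t-\hat r_t\|_\infty\big).$$

The second lemma says that in self-play the predictions are almost exact, although the policies may keep moving. It is proved in Appendix B. Superscripts $i,s$ identify the learner.

**Lemma 2.** *In the setting of Theorem 1, with $\delta=H\eta_H$,*
$$\sum_{t=1}^T\max_{i,s}\|r^{i,s}_t-\hat r^{i,s}_t\|_\infty\le44k^3\delta.$$

### 3.2 Proof of Theorem 1

Fix a player $i$ and a deviation $\phi$. Let $\Omega_h$ be the set of histories at step $h$, and let $s_\omega$ be the last state of $\omega$. Let $q_t(\omega)$ be the probability of $\omega$ in episode $t$ when player $i$ uses $\phi$. Telescoping $V^i_t$ along the trajectory gives
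$$V^i_t(s_1)-V^{i,\phi}_t=\sum_{h=1}^H\sum_{\omega\in\Omega_h}q_t(\omega)\sum_a\pi^i_t(a\mid s_\omega)\big(Q^i_t(s_\omega,a)-Q^i_t(s_\omega,\phi(\omega,a))\big).$$
The innermost summand equals $r_t^{i,s_\omega}(a,\phi(\omega,a))/\eta_h$, where we set $r_t(a,a)=0$.

We next bound the variation of the weights. Given $\omega\in\Omega_l$, the next history is obtained from a draw of $\boldsymbol\pi_t(\cdot\mid s_\omega)$ through a kernel that does not depend on $t$. Inputs at layer $l$ lie in $[0,H\eta_l]^A$. By Lemma 1(i), the joint policy at such a state moves by at most $22mAH\eta_l$ in $\ell_1$ per episode. Induction over the layers yields
$$\sum_{\omega\in\Omega_h}|q_{t+1}(\omega)-q_t(\omega)|\le22mAH\sum_{l<h}\eta_l\le22mAH^2\,\eta_hT^{-1/H}.$$

Now apply Lemma 1(ii), with $\delta=H\eta_H$, to each pair $(\omega,a)$. The weights $q_t$ sum to one on $\Omega_h$. By Lemma 2, for each action $a$ the error terms of layer $h$ total at most $2A^2\beta T+88k^3\delta^2\le2$. Hence
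$$\mathrm{Swap}\mathfrak R^i_T\le\sum_{h=1}^H\frac A{\eta_h}\Big(\Lambda+2+22mAH^2\Lambda\,\eta_hT^{1-1/H}\Big)\le\frac{AH(\Lambda+2)}{\eta_1}+22mA^2H^3\Lambda\,T^{1-1/H}.$$
Substituting $1/\eta_1=6000mAH^2k^2T^{1-1/H}$ and $\Lambda=O(\log(mAHT))$ completes the proof. ∎

## 4 Lower bounds

### 4.1 Staying away from Nash equilibrium

Let $G$ be an $n$-player normal-form game with actions $\{0,1\}$ and losses $\ell^j\in[0,1]$, extended multilinearly to product distributions. The *gain* of player $j$ from switching to action $b$ is
$$\gamma_{j,b}(x)=\ell^j(x)-\ell^j(b,x^{-j})\in[-1,1].$$
A *query procedure* chooses product distributions $x_1,\dots,x_T$ in turn. After choosing $x_t$, it learns the exact values $\ell^j(b,x_t^{-j})$ for all $j$ and $b$. It may be randomized, centralized and computationally unbounded.

**Lemma 3.** *There are absolute constants $\varepsilon_0\in(0,1/4)$ and $C$ with the following property. Let $T\ge2$ and $n=\lceil C\log T\rceil$. For every query procedure, there are an $n$-player game $G$, a player $j$ and an action $b$ such that*
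$$\mathbb E\sum_{t=1}^T\gamma_{j,b}(x_t)^+\ge\varepsilon_0T.$$

The proof is in Appendix C. We now fix
$$\varepsilon_1=\varepsilon_0/14,\qquad K=\lceil4/\varepsilon_0^2\rceil,\qquad m=2(K+1)n.$$

Unless stated otherwise, all losses in the games below are zero, and the transitions are $s_h\to s_{h+1}$ and $\bot_h\to\bot_{h+1}$. For a given algorithm, let $\mathfrak R^\star$ be the supremum of $\mathbb E\,\mathfrak R^i_T$ over small games and players. Each lower bound on $\mathfrak R^\star$ below is attained by the game constructed in its proof.

**Lemma 4.** *If some learner at a state $s_h$ has speed $v$, then $\mathfrak R^\star\ge\frac18\min\{T,1/v\}$.*

*Proof.* Choose an action $a$ to which the learner's first iterate gives expected probability at least $1/2$. Give its player loss $\lambda=\min\{1,1/(2vT)\}$ for playing $a$ at $s_h$. The learner's path length is at most $1/2$, so $x_t(a)\ge x_1(a)-1/4$ for all $t\le T$. The expected regret is at least $\lambda T/4$. ∎

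### 4.2 Proof of Theorem 2

Let $\bar\eta_h$ be the $(m/2)$-th largest of the step sizes $\eta_{1,s_h},\dots,\eta_{m,s_h}$. The next lemma makes layer $h$ run exact replicas of the dynamics at layer $h+1$.

**Lemma 5.** *For every scaled algorithm and every $h<H$,*
$$\mathfrak R^\star\ge\frac{\varepsilon_0}2\,T\min\{1,\bar\eta_h/\bar\eta_{h+1}\}.$$

*Proof.* Let $\eta=\min\{\bar\eta_h,\bar\eta_{h+1}\}$. Consider the deterministic query procedure in which each of the $n$ players runs $\mathcal B$ on its own expected losses, multiplied by $\eta$. Lemma 3 gives $G$, $j$ and $b$. Let $x_t$ be the iterates on $G$, and put $\gamma_t=\gamma_{j,b}(x_t)$.

*The game.* We form $K+1$ disjoint teams of $n$ players, and assign the roles of $G$ within each team.

- Team $0$ consists of players with $\eta_{i,s_{h+1}}\ge\bar\eta_{h+1}$. Role $j$ goes to a player $i^\star$ for whom equality holds.
- Teams $1,\dots,K$ consist of players with $\eta_{i,s_h}\ge\bar\eta_h$.

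There are enough players because $m/2=(K+1)n$.

Each of teams $1,\dots,K$ plays its own copy of $G$ at $s_h$, and team $0$ plays $G$ at $s_{h+1}$. The loss of a player $i$ at its team's state $s$ is multiplied by $\eta/\eta_{i,s}\le1$. Let $\mathbf a^1,\dots,\mathbf a^K$ be the action profiles of teams $1,\dots,K$ at $s_h$, and put
$$\hat\gamma=\frac1K\sum_{l=1}^K\gamma_{j,b}(\mathbf a^l).$$
Play moves from $s_h$ to $s_{h+1}$ if $\hat\gamma>0$, and to $\bot_{h+1}$ otherwise.

*The dynamics.* A team member has losses only at its team's state. Its action values there are therefore its scaled expected losses in $G$. After multiplication by its step size, they are exactly the inputs used by the query procedure. By induction on $t$, every team plays $x_t$ at its state in episode $t$.

*The regret.* In episode $t$, the variable $\hat\gamma$ is an average of $K$ independent variables in $[-1,1]$ with mean $\gamma_t$. The probability of reaching $s_{h+1}$ is $q_t=\Pr(\hat\gamma>0)$, whatever $i^\star$ does. Since $\gamma_t^+-\gamma_t\mathbf 1\{\hat\gamma>0\}\le|\hat\gamma-\gamma_t|$, we have
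$$q_t\gamma_t\ge\gamma_t^+-K^{-1/2}\ge\gamma_t^+-\varepsilon_0/2.$$
The regret of $i^\star$ against always playing $b$ is therefore
$$\frac{\eta}{\bar\eta_{h+1}}\sum_tq_t\gamma_t\ge\frac{\eta}{\bar\eta_{h+1}}\cdot\frac{\varepsilon_0T}2.\qquad∎$$

Part (a) of Theorem 2 is immediate. For part (b), Lemmas 4 and 5 give, with $c=\varepsilon_0/2$,
$$\mathfrak R^\star\ge c\min\Big\{T,\frac1{L\bar\eta_1}\Big\},\qquad\mathfrak R^\star\ge c\min\Big\{T,\frac{T\bar\eta_h}{\bar\eta_{h+1}}\Big\}\quad(h<H).$$
If one of these $H$ minima equals $T$, we are done. Otherwise we multiply the inequalities and use $\bar\eta_H\le1$, which gives $(\mathfrak R^\star)^H\ge c^HT^{H-1}/L$. ∎

### 4.3 Proof of Theorem 3

Replicas are no longer available. Instead, we reward a player at layer $h$ for opening the gate when the deviation is profitable. Its own adaptivity then forces it to do so.

**Lemma 6.** *There is an absolute constant $c>0$ such that, in the setting of Theorem 3, for every $h<H$,*
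$$\mathfrak R^\star\ge c\,T\min\{1,1/(mR_hv_{h+1})\}.$$

*Proof.* Write $R=R_h$, $v=v_{h+1}$ and $W=\lceil R/\varepsilon_1\rceil\le2R/\varepsilon_1$. If $W>T$, then $T/(mRv)\le2/(\varepsilon_1v)$, and the claim follows from Lemma 4. So assume $W\le T$, and set $\lambda=\min\{1,\varepsilon_1/(nWv)\}$.

Consider the query procedure in which players $1,\dots,n$ run their learners for $s_{h+1}$ on their expected losses, multiplied by $\lambda$. Lemma 3 gives $G$, $j$ and $b$. Let $x_t$ be the iterates on $G$, and put $\gamma_t=\gamma_{j,b}(x_t)$.

*The game.* Players $1,\dots,n$ play $\lambda G$ at $s_{h+1}$. Player $n+1$ is a gatekeeper. At $s_h$, its action $1$ leads to $s_{h+1}$, and its action $0$ leads to $\bot_{h+1}$. Its loss at $\bot_{h+1}$ is $1/2$. Its loss at $s_{h+1}$ is $(1-\gamma_{j,b}(\mathbf a))/2$, where $\mathbf a$ is the profile of the first $n$ players.

*The dynamics.* The action values of the first $n$ players at $s_{h+1}$ do not depend on the gatekeeper, so these players play $x_t$. Since $\gamma_{j,b}$ is multilinear and bounded by one, their speed bounds give
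$$\sum_{t<T}|\gamma_{t+1}-\gamma_t|\le nv\lambda T\le\varepsilon_1T/W.$$
The gatekeeper's action values at $s_h$ are $\big(\frac12,\frac{1-\gamma_t}2\big)$. Let $q_t$ be its probability of playing $1$ there. Its response time gives, on every interval $I$,
$$\sum_{t\in I}q_t\gamma_t\ge\Big(\sum_{t\in I}\gamma_t\Big)^+-2R-2\varepsilon_1|I|.$$

*The regret.* Partition $[T]$ into at most $2T/W$ intervals of length at most $W$. Let $\mathrm{TV}_I$ be the variation of $\gamma_t$ within $I$. Then
$$\Big(\sum_{t\in I}\gamma_t\Big)^+\ge\sum_{t\in I}\gamma_t^+-W\cdot\mathrm{TV}_I.$$
Indeed, either $\gamma_t$ does not change sign on $I$, or $\gamma_t^+\le\mathrm{TV}_I$ throughout $I$. Summing over the intervals,
$$\sum_tq_t\gamma_t\ge\sum_t\gamma_t^+-\varepsilon_1T-\frac{4RT}W-2\varepsilon_1T\ge\sum_t\gamma_t^+-\frac{\varepsilon_0T}2.$$
The regret of player $j$ against always playing $b$ is $\lambda\sum_tq_t\gamma_t$, whose expectation is at least $\lambda\varepsilon_0T/2$. Finally, $\lambda\ge\min\{1,\varepsilon_1^2/(2mRv)\}$. ∎

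Apply Lemma 4 at layer $1$, and Lemma 6 for each $h<H$. If one of the resulting bounds is $cT$, we are done. Otherwise their product gives
$$(\mathfrak R^\star)^H\ge\frac{c^HT^{H-1}}{m^{H-1}\,v_H\prod_{h<H}R_hv_h}\ge\frac{c^HT^{H-1}}{(m\kappa)^H}.$$
This proves Theorem 3. ∎

## A Deferred proofs

Write $\Delta f_t=f_{t+1}-f_t$ and $D=2k^2$.

**Lemma 7.** *We have $\sum_j|c_j|\le9$. For every sequence $f$ in a normed space,*
$$\Big\|f_t-\sum_jc_jf_{t-d_j}\Big\|\le\frac{D^k}{k!}\sup_{t'\ge t-D}\|\Delta^kf_{t'}\|.$$

*Proof.* Let $M=k-1$. First,
$$c_0=\prod_{l=1}^M\Big(1+\frac1{2l^2-1}\Big)\le e^{\pi^2/6}.$$
For $1\le j\le M$,
$$|c_j|=\frac1{2j^2-1}\prod_{\substack{1\le l\le M\\ l\ne j}}\frac{l^2}{|l^2-j^2|}=\frac1{2j^2-1}\cdot\frac{2(M!)^2}{(M-j)!\,(M+j)!}\le\frac2{j^2}.$$
The sum is at most $e^{\pi^2/6}+\pi^2/3<9$.

By Newton's remainder formula, the extrapolation error is $\prod_jd_j\le D^k$ times the divided difference of $f$ on the nodes $t-d_{k-1},\dots,t-d_0,t$. For nodes $a_0<\dots<a_k$ and a further node $a$ between $a_0$ and $a_k$,
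$$(a_k-a_0)f[a_0,\dots,a_k]=(a-a_0)f[a_0,\dots,a_{k-1},a]+(a_k-a)f[a_1,\dots,a_k,a].$$
Iterating this identity writes our divided difference as a convex combination of divided differences on consecutive integers. Each of these equals $\Delta^kf_{t'}/k!$ for some $t'\ge t-D$. ∎

We use the Markov chain tree theorem (Anantharam and Tsoucas, 1989) in the following form. Draw a spanning tree $\mathcal T$ on the actions, with edges directed toward its root, with probability proportional to $\exp\big(\sum_{e\in\mathcal T}z_t(e)\big)$. Then the root has distribution $x_t$.

**Proof of Lemma 1.** We have $\|r_t\|_\infty\le\delta$, $\|\hat r_t\|_\infty\le9\delta$ and $\langle p_t,u_t\rangle\le A^2\beta$. Let $Z_t=\langle p_t,e^{r_t+u_t}\rangle$, so that $p_{t+1}=p_te^{r_t+u_t}/Z_t$.

(i) Initially $u_1\le A^2\beta\le3\delta$. If $u_t\le3\delta$, then $Z_t\le e^\delta(1+2A^2\beta)\le e^{2\delta}$. Hence
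$$u_{t+1}=u_tZ_te^{-r_t-u_t}\le u_te^{3\delta-u_t}\le3\delta,$$
because $u\mapsto ue^{-u}$ is increasing on $[0,1]$.

It follows that $\|\Delta z_t\|_\infty\le\delta+3\delta+18\delta=22\delta$. A tree has fewer than $A$ edges, and softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. The tree theorem therefore gives $\|\Delta x_t\|_1\le22A\delta$.

(ii) Stationarity of $x_t$ gives $\sum_ee^{z_t(e)}r_t(e)=0$, that is, $\langle p_t,r_te^{\hat r_t}\rangle=0$. Using $e^r\le1+re^r$,
$$\langle p_t,e^{r_t}\rangle\le1+\langle p_t,r_t(e^{r_t}-e^{\hat r_t})\rangle\le1+2\delta\|r_t-\hat r_t\|_\infty.$$
Also $e^{r_t}(e^{u_t}-1)\le2u_t$. Together these give $\log Z_t\le2A^2\beta+2\delta\|r_t-\hat r_t\|_\infty$.

Put $f_t=\log p_t(e)$. By (i), $f_t\in[-\Lambda,0]$. Since $u_t\ge0$, we have $r_t(e)\le\Delta f_t+\log Z_t$. Summation by parts gives
$$\sum_{t=1}^Tq_t\Delta f_t=q_Tf_{T+1}-\sum_{t=1}^T(q_t-q_{t-1})f_t\le\Lambda\sum_{t=1}^T(q_t-q_{t-1})^+.\qquad∎$$

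**Claim 1.** *On small games, with the parameters of Theorem 1, Algorithm 1 has speed $10$. Its learner with step size $\eta_h$ has response time $(\Lambda+1)/\eta_h$.*

*Proof.* Let $w_t=y_t(0,1)-y_t(1,0)$ and $f_t=g_t(0)-g_t(1)$. With two actions, the algorithm reads
$$w_{t+1}=w_t+f_t-2\beta\sinh w_t,\qquad\log\frac{x_t(1)}{x_t(0)}=w_t+\sum_jc_jf_{t-d_j}.$$
Suppose the inputs lie in $[0,\lambda]^2$. If $\lambda>1/2$, the speed bound is trivial. Otherwise $w\mapsto w-2\beta\sinh w$ is increasing on the interval $\{w:|2\beta\sinh w|\le\lambda\}$, so $w_t$ never leaves this interval. The log-odds then change by at most $20\lambda$ per round, and $\|\Delta x_t\|_1\le10\lambda$.

For the response time, apply Lemma 1(ii) with $\delta=\eta_h$ and $q_t=\mathbf 1\{t\in I\}$. The regret on $I$ is at most $(\Lambda+1)/\eta_h+20\eta_h|I|$. Finally, $20\eta_h\le1/(300m)\le\varepsilon_1$. ∎

## B Prediction error analysis (proof of Lemma 2)

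Let the dynamics run for all $t\ge1$, and put $\tau=2D=4k^2$. Recall that $\delta=H\eta_H=1/(6000mAHk^2)$. For a bounded sequence $f$ in a normed space, define
$$[f]_{l,t_0}=\sum_{j=0}^l\frac{\tau^j}{j!}\sup_{t\ge t_0}\|\Delta^jf_t\|.$$
This seminorm is nondecreasing in $l$ and nonincreasing in $t_0$. We use three further properties.

1. **Products.** For a bilinear operation of norm at most one, $[fg]_{l,t_0}\le[f]_{l,t_0}[g]_{l,t_0}$. This follows from $\Delta^j(fg)_t=\sum_i\binom ji\Delta^if_t\,\Delta^{j-i}g_{t+i}$. Power series can therefore be bounded term by term.
2. **Order.** $[f]_{l+1,t_0}\le\sup_{t\ge t_0}\|f_t\|+\tau[\Delta f]_{l,t_0}$.
3. **Shifts.** A forward shift does not increase the seminorm. If $f'$ is $f$ delayed by at most $D$ rounds, then $[f']_{l,t_0+D}\le[f]_{l,t_0}$.

Arrays carry the entrywise maximum norm, except for $\mu$, $\boldsymbol\pi$ and $U$ below. Those three carry the maximum $\ell_1$ norm of a row.

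**Lemma 8.** *Let $\mu_t$ be the row-wise softmax of an array $\zeta_t$. If $[\Delta\zeta]_{l,t_0}\le\epsilon\le1/(8\tau)$, then $[\mu]_{l+1,t_0}\le1+8\tau\epsilon$.*

*Proof.* We omit $t_0$. Let $E_t=e^{\Delta\zeta_t}-1$, and let $b_t$ be the vector of row sums of $\mu_tE_t$. Then
$$\Delta\mu_t=\mu_t(E_t-b_t)/(1+b_t).$$
Since $\epsilon\le1/32$, we have $[E]_l\le1.1\epsilon$. Suppose $[\mu]_j\le2$ for some $j\le l$, which holds for $j=0$. Then $[b]_j\le2.2\epsilon$, and
$$[\Delta\mu]_j\le\frac{2\cdot3.3\epsilon}{1-2.2\epsilon}\le8\epsilon.$$
Property 2 gives $[\mu]_{j+1}\le1+8\tau\epsilon\le2$. The claim follows by induction on $j$. ∎

From now on, $r,\hat r,u,y,z$ collect the variables of all learners. Let $t_l=1+lD$. We prove by induction that
$$[r]_{l,t_l}\le4\delta\qquad\text{and}\qquad[u]_{l,t_l}\le6\delta.\tag{1}$$
For $l=0$, this follows from $\|r_t\|_\infty\le\delta$ and Lemma 1(i). Assume (1) for $l$. All seminorms in the inductive step start at $t_{l+1}$. By the update rule, Lemma 7 and property 3,
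$$[\Delta y]_l\le10\delta,\qquad[\hat r]_l\le36\delta,\qquad[\Delta z]_l\le82\delta.$$

*The bonuses.* Let $U_t$ have rows indexed by $(i,s,e)$, columns indexed by $e'\in\mathcal E$, and entries $\beta\exp\big(y^{i,s}_t(e')-y^{i,s}_t(e)\big)$. Its row sums are the entries of $u_t$, so $\|U_t\|\le3\delta$. Moreover, $\Delta U_t=U_tF_t$ for an array $F$ with $[F]_l\le e^{20\delta}-1\le1/(2\tau)$. Properties 1 and 2 give $[U]_{j+1}\le3\delta+\frac12[U]_j$ for all $j\le l$. Hence $[u]_{l+1}\le[U]_{l+1}\le6\delta$.

*The policies.* By the tree theorem, $\boldsymbol\pi_t(\cdot\mid s)$ is a marginal of a distribution $\mu_t(s,\cdot)$ over $m$-tuples of rooted trees. This distribution is a softmax, and each of its logits is a sum of at most $mA$ entries of $z_t$. Lemma 8 with $\epsilon=82mA\delta$ gives
$$[\boldsymbol\pi]_{l+1}\le[\mu]_{l+1}\le1+8\tau\epsilon\le\rho,\qquad\text{where }\rho=1+\frac1{2H}.$$

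*The values.* Let
$$J^i_t(s,\mathbf a)=\ell^i(s,\mathbf a)+\sum_{s'}P(s'\mid s,\mathbf a)V^i_t(s'),$$
with the sum omitted at layer $H$. Let $J^{(h)}$ and $V^{(h)}$ be the restrictions of $J$ and $V$ to layers $h,\dots,H$, with $V^{(H+1)}=0$. The Bellman equations give
$$[J^{(h)}]_{l+1}\le1+[V^{(h+1)}]_{l+1},\qquad[V^{(h)}]_{l+1}\le\rho\,[J^{(h)}]_{l+1}.$$
Therefore $[J]_{l+1}\le H\rho^{H-1}$. For $s\in\mathcal S_h$,
$$r^{i,s}_t(a,b)=\eta_h\sum_{\mathbf a:\,a^i=a}\boldsymbol\pi_t(\mathbf a\mid s)\big(J^i_t(s,\mathbf a)-J^i_t(s,(b,\mathbf a^{-i}))\big).$$
This is bilinear in $(\boldsymbol\pi_t,J_t)$, with norm at most $2\eta_H$. Hence $[r]_{l+1}\le2\eta_HH\rho^H\le4\delta$, which completes the induction.

For $t>(k+1)D$, Lemma 7 and (1) with $l=k$ give
$$\|r_t-\hat r_t\|_\infty\le(D/\tau)^k\cdot4\delta\le4\delta/T.$$
In each of the first $(k+1)D\le4k^3$ rounds, the error is at most $10\delta$. The total is at most $44k^3\delta$. ∎

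## C Exact queries (proof of Lemma 3)

We use the following result. A profile is an *$(\epsilon,\epsilon)$-weak Nash equilibrium* if at most an $\epsilon$ fraction of the players can gain more than $\epsilon$ by deviating.

**Theorem 4** (Babichenko and Rubinstein, 2017, Theorem 2.2). *There is a constant $\epsilon\in(0,1)$ such that the following holds for all sufficiently large $n$. Suppose the payoff tables of an $n$-player binary-action game are divided between two parties. Then finding an $(\epsilon,\epsilon)$-weak Nash equilibrium has bounded-error randomized communication complexity at least $2^{\epsilon n}$.*

An exact real answer could encode a whole payoff table, so the two parties cannot simply exchange answers. They will instead simulate the procedure exactly on a randomly perturbed game.

Set $\varepsilon_0=\epsilon^2/48$ and $\mathrm{gap}(x)=\frac1{2n}\sum_{j,b}\gamma_{j,b}(x)^+$. Suppose that some procedure contradicts Lemma 3. Then, in every game, it satisfies $\mathbb E\sum_t\mathrm{gap}(x_t)<\varepsilon_0T$. We extend it arbitrarily to answers outside $[0,1]$.

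**The perturbed game.** Given $G$, view each $\ell^j$ as a vector in $\mathbb R^{2^n}$. Define $\tilde G$ by
$$\tilde\ell^j=\tfrac14\mathbf 1+\tfrac12\ell^j+\sigma\nu^j,\qquad\sigma=\varepsilon_0/n,$$
where the $\nu^j$ are independent standard Gaussian vectors. For large $n$, with probability at least $0.99$, every entry of every $\sigma\nu^j$ is at most $\varepsilon_0$ in absolute value. On this event $\tilde G$ has losses in $[0,1]$, and its gains satisfy $|\tilde\gamma_{j,b}-\gamma_{j,b}/2|\le2\varepsilon_0$.

Run the procedure on $\tilde G$. Output the iterate with the smallest gap in $\tilde G$, which can be computed from the answers. Given the event above, Markov's inequality shows that this gap is at most $10\varepsilon_0$ with probability at least $0.9$. The gap of the output in $G$ is then at most $24\varepsilon_0$. So the players' best gains in $G$ average at most $48\varepsilon_0=\epsilon^2$, and the output is an $(\epsilon,\epsilon)$-weak Nash equilibrium of $G$.

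**The simulation.** The parties use public randomness for the procedure's seed. Each of the $2nT$ answers is an inner product of some $\tilde\ell^j$ with a vector known to both parties. For each $j$, apply Gram–Schmidt to these vectors as they arrive. A new answer is then determined by the earlier ones and by at most one new coordinate $\langle\tilde\ell^j,e\rangle$, where $e$ is a unit vector orthogonal to the earlier queries for $j$. Conditionally on the past, this coordinate has law $N(\theta,\sigma^2)$. Its mean
$$\theta=\big\langle\tfrac14\mathbf 1+\tfrac12\ell^j,\,e\big\rangle$$
is known to the holder of $\ell^j$, and $|\theta|\le2^{n/2}$.

The parties sample this coordinate by dithered quantization, a known technique (see Hegazy and Li, 2022). They publicly draw $X$, distributed as the length of a standard Gaussian vector in $\mathbb R^3$, and an independent uniform $Y\in[0,1]$. Let $w=2\sigma X$. The holder of $\ell^j$ sends the integer $M=\lfloor\theta/w+Y\rfloor$, and both parties take $w(M+\frac12-Y)$ as the coordinate.

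Given $X$, the difference between this value and $\theta$ is uniform on $[-\sigma X,\sigma X]$. One coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. The difference therefore has law $N(0,\sigma^2)$, and the simulated answers have exactly the law of a run on $\tilde G$.

**The cost.** The parties abort if some draw has $X<1/(200nT)$. The density of $X$ is bounded by one, so this has probability at most $0.01$. Otherwise each message has $O(n+\log T)$ bits. The protocol thus uses $O(nT(n+\log T))$ bits and succeeds with probability at least $0.99\cdot0.9-0.01>2/3$. For $n=\lceil C\log T\rceil$ and $C$ large enough, this is fewer than $2^{\epsilon n}$ bits, contradicting Theorem 4. ∎
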